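# Exploration-Free Algorithms for Contextual Bandits with Arbitrary Baseline Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms can be rate optimal in contextual bandits with diverse covariates, provided that every arm's reward follows a correctly specified model. When only the treatment effect is linear and the baseline reward is arbitrary, existing algorithms randomize treatment and guarantee regret of order $\sqrt T$. We show that for almost all effects, randomization is unnecessary and far smaller regret is possible. In dimension $d\ge17$, a deterministic greedy algorithm has regret $\mathrm{poly}(d)\,T^{1/(d-1)}$ against any fixed sequence of bounded measurable baselines. The bound holds on average over a small perturbation of the effect vector, and for every effect vector outside a set of exponentially small volume. It is polynomial in $d$ for all horizons up to $e^d$. We prove that no policy, however much it explores, has a smaller exponent in its average regret. The upper bound extends to $K$ arms when $d\ge 20K$.

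## 1. Introduction

A hospital that assigns treatments from patient records would like to learn a good rule without knowingly giving anyone the worse option. Bastani, Bayati and Khosravi (2021) showed that this can be done. With two arms, linear rewards, and contexts satisfying their *covariate diversity* condition, greedy least squares has the optimal regret $O(\log T)$.

That guarantee leans on linearity. A greedy rule gives one arm to a half-space of contexts and the other arm to its complement. In the language of causal inference there is no *overlap*, and the arms are compared by extrapolating each regression across the boundary. A linear treatment effect is a common working assumption, but a linear model for the outcome itself is much harder to defend. This motivates the semiparametric reward
$$Y_t=f_t(X_t)+A_t\,\theta^\top X_t+\varepsilon_t,\qquad A_t\in\{0,1\},\tag{1}$$
where the *baselines* $f_t$ are unknown bounded functions of the context $X_t\in\mathbb R^d$.

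Least squares is biased in this model. For symmetric contexts with covariance $\Sigma$ and a fixed baseline $f$, treating when $u^\top x>0$ makes the estimated effect converge to $\theta+2\Sigma^{-1}\mathbb E[Xf(X)\,\mathrm{sgn}(u^\top X)]$. The accepted remedy is to randomize treatment, which brings back the experimentation that the decision-maker hoped to avoid.

We show that high dimension offers another remedy. Individuals within distance $h$ of the decision boundary form a regression discontinuity design, and $n$ rounds yield an estimate with variance of order $1/(nh)$. Its bias is usually controlled by assuming that $f$ is smooth. However, the bias depends on $f$ only through integrals over hyperplanes parallel to the boundary. For a typical direction these integrals have about $d/2$ derivatives, *however rough $f$ is*. The squared bias is then of order $h^{d-2}$. Balancing the two terms gives $h=n^{-1/(d-1)}$ and regret $T^{1/(d-1)}$.

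The difficulty is that a greedy algorithm does not use a typical direction. Its boundary is computed from rewards that contain $f$. It could be drawn to a hyperplane across which $f$ jumps, and then read that jump as confirmation of its estimate. We prove that this is very unlikely by counting the misleading boundaries and the possible transitions between them.

### 1.1. Related Literature

*Greedy algorithms.* The results of Bastani et al. (2021) have counterparts for smoothed and anti-concentrated contexts (Kannan et al. 2018, Kim and Oh 2024). Slivkins et al. (2025) characterize the success of greedy for finite reward classes. Arya and Ong (2026) allow an unknown smooth link function, with Gaussian contexts, a stability condition and a randomized start. Chai et al. (2026) combine stagewise greedy pricing with local polynomial regression for a smooth unknown function. All of these works model the whole reward.

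*Semiparametric bandits.* Model (1) was studied by Greenewald et al. (2017), Krishnamurthy et al. (2018) and Kim and Paik (2019). Kim et al. (2025) treat fixed arm features. All of their algorithms randomize. Krishnamurthy et al. obtain regret $\tilde O(d\sqrt T)$ and show that deterministic algorithms have linear regret against an adaptive adversary. Their upper bound covers adversarial contexts, adaptive baselines and every $\theta$. We assume i.i.d. contexts, baselines fixed in advance, and a slightly perturbed $\theta$, in the spirit of smoothed analysis (Spielman and Teng 2004).

*Regression discontinuity.* Our estimator uses local polynomial weights (Hahn et al. 2001, Porter 2003), a kink contrast (Card et al. 2015), and a "donut" that discards the observations nearest the cutoff (Barreca et al. 2011). Narita and Yata (2021) treat deterministic algorithms as natural experiments, assuming continuity of the outcome means.

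*Smoothing by hyperplane averages.* The smoothing property of the Radon transform is classical (Natterer 1986). Klartag and Regev (2011) prove a related sampling theorem in high dimension. Lemma 2 below is a version of the upper frame bound for ridgelets (Candès 1999), which we prove in order to track the dimension. To our knowledge, these facts have not previously been used to remove exploration or smoothness assumptions from a bandit problem.

### 1.2. Main Contributions and Organization of the Paper

In §2 we introduce *boundary diversity* and show that it holds for centered, well-conditioned log-concave contexts. In §3 we give the greedy algorithm, its regret bound (Theorem 1), and a lower bound with the same exponent for all policies (Theorem 2). In §4 we treat more than two arms (Theorem 3). Supporting proofs are in the appendices.

## 2. Problem Formulation

Measurable functions $f=(f_t)_{t\ge1}$ with $|f_t|\le1$ are fixed in advance. At time $t$, a context $X_t$ is drawn from an unknown density $p$, independently of $\theta$ and the past. The policy chooses $A_t$ and observes the reward (1).

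Given $\theta$, the past, $X_t$ and $A_t$, the noise satisfies $\mathbb Ee^{s\varepsilon_t}\le e^{s^2/2}$ for all real $s$. The cumulative expected regret is
$$R_T(f,\theta)=\sum_{t=1}^T\mathbb E\big[(\theta^\top X_t)_+-A_t\theta^\top X_t\ \big|\ \theta\big].$$
The two-armed linear bandit is the case in which all $f_t$ equal one linear function.

*Additional notation.* We write $\|\cdot\|$ for Euclidean and operator norms and $B(x,r)$ for a closed ball. For a unit vector $u$, let $P_u=I-uu^\top$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1. Assumptions

One known number $\Lambda\ge d$ bounds all problem parameters.

**Assumption 1 (Bounded Contexts).** The density $p$ is supported in $B(0,1)$, and $p\le\Lambda^d$.

For a unit vector $u$ and $r\in\mathbb R$, define
$$H_u(r)=\int_{y\perp u}(y+u)(y+u)^\top\,p(y+ru)\,dy .$$
This matrix collects the moments of order at most two of $p$ on the hyperplane $u^\top x=r$.

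**Assumption 2 (Boundary Diversity).** For every unit vector $u$ and every $r$,
$$H_u(0)\succeq I/\Lambda,\qquad\|H_u(r)-H_u(0)\|\le\Lambda|r|.$$

Covariate diversity asks for diverse contexts in each half-space. Assumption 2 is stronger and asks for them near each boundary. Since $H_u(r)=0$ for $|r|>1$, it implies $\|H_u(r)\|\le2\Lambda$. In particular the density $u^\top H_u(r)u$ of $u^\top X$ is at most $2\Lambda$, which is a margin condition.

**Assumption 3 (Perturbed Effect).** The vector $\theta$ is drawn from an unknown density that is at most $\Lambda^d$ and is supported in $\{1/\Lambda\le\|\theta\|\le1\}$. This density may depend on $f$ and $p$.

For example, an adversary may choose $f$ and a vector $\theta^0$ with $2\rho\le\|\theta^0\|\le1-\rho$. Taking $\theta$ uniform on $B(\theta^0,\rho)$ satisfies the assumption when $\Lambda\ge\sqrt d/\rho$.

**Remark 1.** Assumption 3 excludes baselines tuned exactly to $\theta$. If $f(x)=(u-\theta)^\top x\,\mathbb I\{u^\top x>0\}$, then the rule "treat when $u^\top x>0$" generates the same data as it does with baseline $0$ and effect $u$. Those data cannot reveal that the rule is wrong.

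### 2.2. Examples of Distributions Satisfying Assumptions 1–2

The next lemma is proved in Appendix A. The set $W$ is needed only in §4.

**Lemma 1.** Let $p$ be a log-concave density on $B(0,1)$ with mean zero and covariance at least $I/\Lambda$. Then $p\le\Lambda^{Cd}$.

Further, let $u$ be a unit vector, let $W$ be an intersection of $\ell\ge0$ half-spaces, and put $r_0=1/(9\sqrt\Lambda)$. Suppose that $B(x_0,\tau)\subset W\cap B(0,r_0)$ for some $x_0\perp u$. Then the matrices $H_u$ formed from $p\mathbb I_W$ satisfy
$$H_u(0)\succeq(\tau/\Lambda)^{C(\ell+1)}I,\qquad\|H_u(r)-H_u(0)\|\le\Lambda^C|r|/\tau .$$

Taking $W=\mathbb R^d$ and $\tau=r_0$ gives Assumptions 1–2 with $\Lambda^C$ in place of $\Lambda$. Examples include centered truncated Gaussians and uniform distributions on centered convex bodies.

## 3. Boundary-Greedy Bandit

### 3.1. Algorithm

The estimator has two ingredients. Throughout, $\eta=1/(4d^2)$.

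**Rounding.** For a bandwidth $h\in(0,1]$, let $N=\lceil\sqrt d/(\eta h)\rceil$ and
$$\mathcal N_h=\{v/\|v\|:\ v\in N^{-1}\mathbb Z^d,\ \|v\|_\infty=1\}.$$
For a unit vector $u$, obtain $c_h(u)\in\mathcal N_h$ by rounding $u/\|u\|_\infty$ to the grid and normalizing. Then $\|c_h(u)-u\|\le\eta h/2$. On the sphere, the map $u\mapsto u/\|u\|_\infty$ is $2\sqrt d$-Lipschitz from $\ell_2$ to $\ell_\infty$. Hence distinct points of $\mathcal N_h$ are at least $h/(16d^3)$ apart.

**Kernels.** Let $\ell_0,\dots,\ell_d$ be the orthonormal Legendre polynomials on $[\eta,1]$. For $j\in\{0,1\}$, set $\psi_j=\sum_i\ell_i^{(j)}(0)\,\ell_i$ on $[\eta,1]$. Extend $\psi_0$ as an odd function and $\psi_1$ as an even function, both zero unless $\eta\le|s|\le1$. For every polynomial $q$ of degree at most $d$,
$$\int_0^1\psi_j\,q=q^{(j)}(0),\qquad\int_{-1}^1\psi_j\,q=0.\tag{2}$$
Markov's polynomial inequality gives $\sup_{[0,1]}|q'|\le2d^2\sup_{[0,1]}|q|$, and therefore $\sup_{[0,1]}|q|\le2\sup_{[\eta,1]}|q|$. Since $|\ell_i|\le C\sqrt d$ on $[\eta,1]$, it follows that $|\psi_j|\le Cd^4$.

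**Definition 1 (Boundary Estimator).** Suppose a batch of data is collected under the rule $A_t=\mathbb I\{u^\top X_t>0\}$. Let $c=c_h(u)$ and
$$Z(x)=\psi_0(c^\top x/h)\,P_cx+\psi_1(c^\top x/h)\,c .$$
The estimate $\vartheta(h)$ is the solution of
$$\sum_tZ(X_t)\,\big(Y_t-A_t\vartheta^\top X_t\big)=0 .$$
It is set to zero if this linear system is singular.

The estimator is less accurate along $c$ than orthogonally to $c$. We therefore measure errors by $\|e\|_{c,h}=\|De\|$, where $D=P_c+h\,cc^\top$.

Epoch $k$ consists of the $n_k=2^k$ rounds $2^k\le t<2^{k+1}$. For a large absolute constant $C_0$, the algorithm uses a narrow and a wide bandwidth,
$$a_k=\Lambda^{-C_0}n_k^{-0.19},\qquad b_k=\Lambda^{-C_0}n_k^{-1/(d-1)} .$$

> **Algorithm 1: Boundary-Greedy Bandit**
>
> Start from any $\hat\theta_0$. For $k=0,1,2,\dots$:
> 1. Let $u_k=\hat\theta_k/\|\hat\theta_k\|$, or $u_k=e_1$ if $\hat\theta_k=0$. Play $A_t=\mathbb I\{u_k^\top X_t>0\}$ throughout epoch $k$.
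> 2. Compute $\vartheta(a_k)$ and $\vartheta(b_k)$ from this epoch. Write $c_k=c_{a_k}(u_k)$ and $\tilde c_k=c_{b_k}(u_k)$.
> 3. Form the *pilot* $\check\theta_k$ from $\vartheta(a_k)$ by truncating its coordinate along $c_k$ to $[-1,1]$.
> 4. Let $\hat\theta_{k+1}$ be the point of $B(\check\theta_k,a_k)$ closest to $\vartheta(b_k)$ in the norm $\|\cdot\|_{\tilde c_k,b_k}$.

Every individual receives an arm that is best under the current estimate. There are no forced samples, bonuses or random choices, and the horizon need not be known.

### 3.2. Performance of Boundary-Greedy Bandit

**Theorem 1.** Let $d\ge17$ and let Assumptions 1–3 hold. For every sequence of baselines and every $T$, Algorithm 1 satisfies
$$\mathbb E_\theta\,R_T(f,\theta)\le\Lambda^{C}\,T^{1/(d-1)} .$$

For $T\le e^d$ the bound is polynomial in $\Lambda$. The theorem also has a form that involves no distribution on $\theta$.

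**Corollary 1.** Let $d\ge17$ and let Assumptions 1–2 hold. For every $f$ and $T$, we have $R_T(f,\theta)\le\Lambda^CT^{1/(d-1)}$ for all $\theta$ with $1/\Lambda\le\|\theta\|\le1$, except on a set occupying at most a fraction $\Lambda^{-d/2}$ of the unit ball.

*Proof.* If the exceptional set had volume at least $\Lambda^{-d}$, the uniform distribution on it would contradict Theorem 1. The unit ball has volume at least $d^{-d/2}\ge\Lambda^{-d/2}$. ∎

Exploration cannot improve the exponent in Theorem 1, even when the baseline does not vary in time.

**Theorem 2.** Let $d\ge4$. Let the contexts be uniform on $B(0,1)$, the noise standard Gaussian, and $\theta$ uniform on $B(\frac34e_1,\frac14)$. There is $c_d>0$ such that for every $T$ and every policy, possibly randomized, some time-invariant baseline with $|f|\le1$ gives
$$\mathbb E_\theta\,R_T(f,\theta)\ge c_d\,T^{1/(d-1)} .$$

The proof is in Appendix C. These instances satisfy Assumptions 1–3 with $\Lambda=d^C$. Thus Algorithm 1 is rate optimal in $T$, with no logarithmic gap.

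### 3.3. Proof of Theorem 1

**Notation.** Let $\kappa=(d-2)/(d-1)$ and $\bar\theta=\theta/\|\theta\|$. In this proof $C$ does not depend on $C_0$, while $C'$ may.

Fix an epoch $k$, write $n=n_k$, and take $h\in\{a_k,b_k\}$ and $c=c_h(u_k)$. If $Z(X_t)\neq0$, then $|c^\top X_t|\ge\eta h$, so $A_t=\mathbb I\{c^\top X_t>0\}$. Substituting (1) into Definition 1 gives, whenever $\hat M$ is invertible,
$$D(\vartheta(h)-\theta)=\hat M^{-1}\hat g,\tag{3}$$
where
$$\hat M=\frac1{nh}\sum_t\mathbb I\{c^\top X_t>0\}\,Z(X_t)(D^{-1}X_t)^\top,\qquad\hat g=\frac1{nh}\sum_tZ(X_t)\big(f_t(X_t)+\varepsilon_t\big).$$
Given $\theta$ and the earlier epochs, denote their means by $M=M(c,h)$ and $g=g_k(c,h)$. With $\bar f_k$ the average baseline in the epoch,
$$g_k(c,h)=\frac1h\int Z(x)\bar f_k(x)p(x)\,dx .$$
Both means are deterministic functions of $c$ that do not involve $\theta$.

Assumption 3 implies, for every affine subspace $E$ of dimension $j$,
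$$\mathbb P[\mathrm{dist}(\theta,E)\le r]\le(2\Lambda)^d\,r^{d-j}.\tag{4}$$

**Proof Strategy.** We first show that the squared biases of all directions in $\mathcal N_h$ sum to $O(1/h)$, although there are about $h^{-(d-1)}$ such directions. Few directions can therefore mislead the pilot. Because of the rounding and the donut, a move between two such directions forces $\theta$ into a fixed thin set. Once these moves are excluded, the pilot keeps the boundary near the optimal one, where the wide bandwidth has its typical bias.

**Lemma 2.** For $j\in\{0,1\}$, $h\in(0,1]$ and every $F\in L^2(\mathbb R^d)$ supported in $B(0,1)$,
$$\sum_{c\in\mathcal N_h}\Big|\frac1h\int F(x)\,\psi_j(c^\top x/h)\,dx\Big|^2\le\frac{d^{Cd}}h\,\|F\|_{L^2}^2 .$$

The proof is in Appendix B. Apply the lemma to $\bar f_kp$ and to each $x_i\bar f_kp$. Since $\int p^2\le\Lambda^d$, we obtain
$$\sum_{c\in\mathcal N_h}\|g_k(c,h)\|^2\le\Lambda^{Cd}/h.\tag{5}$$

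Next we control sampling error. Let $\mathcal E_k$ be the event that $\|\hat M-M\|$ and $\|\hat g-g\|$ are at most $a_k^2/(8\Lambda)$ for both bandwidths of epoch $k$.

**Lemma 3.** For both bandwidths,
$$\|M^{-1}\|\le2\Lambda,\qquad\|g\|\le\Lambda^C,\qquad\mathbb E\|\hat g-g\|^2\le\Lambda^C/(nh).$$
If $n\ge\Lambda^{C'}$, then $\mathbb P[\mathcal E_k]\ge1-1/n$. On $\mathcal E_k$, we have $\|\hat M^{-1}\|\le4\Lambda$ and $\|\hat M^{-1}\hat g-M^{-1}g\|\le\Lambda^Ca_k^2$.

*Proof.* Writing $x=y+hsc$ with $y\perp c$ gives
$$M=\int_0^1\big(\psi_0(s)P_c+\psi_1(s)cc^\top\big)\,H_c(hs)\,\big(P_c+s\,cc^\top\big)\,ds .$$
Replacing $H_c(hs)$ by $H_c(0)$ changes this matrix by at most $\Lambda^Ch$, which is at most $1/(2\Lambda)$ for large $C_0$. By (2), the resulting matrix is
$$P_cH_c(0)P_c+cc^\top H_c(0)cc^\top\succeq I/\Lambda .$$
This proves the bound on $M^{-1}$.

We have $\|Z\|\le\Lambda^C$. Also $Z$ vanishes outside the slab $|c^\top x|\le h$, which has probability at most $4\Lambda h$. This bounds $g$.

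In the slab, $\|D^{-1}x\|\le2$. Hence every entry of $\hat M-M$ and $\hat g-g$ is an average of $n$ martingale differences whose conditional $j$-th absolute moments are at most $\frac{j!}2(\Lambda^C/h)^{j-1}$ for $j\ge2$. The variance bound follows. By Bernstein's inequality, an entry exceeds $x\le1$ in absolute value with probability at most $2\exp(-nhx^2/\Lambda^C)$. Since $h\ge a_k$,
$$\mathbb P[\mathcal E_k^c]\le Cd^2\exp(-na_k^5/\Lambda^C)\le Cd^2\exp(-n^{0.05}/\Lambda^{C'}).$$
This is at most $1/n$ once $n$ exceeds a fixed power of $\Lambda$. The last two claims follow from the identity $\hat M^{-1}-M^{-1}=\hat M^{-1}(M-\hat M)M^{-1}$. ∎

Call a direction *misleading* in epoch $k$ if it belongs to the deterministic set
$$\mathcal B_k=\{c\in\mathcal N_{a_k}:\ \|g_k(c,a_k)\|>a_k^2/(8\Lambda)\}.$$
By (5), $|\mathcal B_k|\le\Lambda^{Cd}a_k^{-5}$.

Let $\mathcal G_k=\mathcal E_k\cap\{c_k\notin\mathcal B_k\}$. On this event, (3) gives $\|\vartheta(a_k)-\theta\|_{c_k,a_k}\le a_k^2$. Truncation cannot increase the error because $|c_k^\top\theta|\le1$. Therefore
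$$\|\check\theta_k-\theta\|\le a_k\quad\text{on }\mathcal G_k.\tag{6}$$

The key lemma says that the next direction is rarely misleading, even if the current one is.

**Lemma 4.** For every $k$, $\ \mathbb P[\mathcal E_k\cap\{c_{k+1}\in\mathcal B_{k+1}\}]\le n_k^{-\kappa}$.

*Proof.* Write $a=a_k$. Fix $c'\in\mathcal B_{k+1}$, and suppose that $\mathcal E_k$ holds and $c_{k+1}=c'$.

By (3), $P_{c_k}\check\theta_k=P_{c_k}(\theta+\hat M^{-1}\hat g)$. Lemma 3 and the truncation then give $\|\check\theta_k\|\le\Lambda^C$. The vector $\hat\theta_{k+1}$ is within $a$ of $\check\theta_k$. It is also a multiple of $u_{k+1}$, which is within $a$ of $c'$. Hence
$$\mathrm{dist}(\check\theta_k,\mathbb Rc')\le\Lambda^Ca .$$

*Case 1: $c_k\notin\mathcal B_k$.* By (6), $\theta$ is within $\Lambda^Ca$ of the line $\mathbb Rc'$.

*Case 2: $c_k=c\in\mathcal B_k$.* Let $z_c=M(c,a)^{-1}g_k(c,a)$, a deterministic vector. By Lemma 3, $\check\theta_k$ is within $\Lambda^Ca^2$ of $\theta+z_c+\mathbb Rc$. So $\theta$ is within $\Lambda^Ca$ of the fixed affine subspace $-z_c+\mathrm{span}(c,c')$.

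Apply (4) and take a union bound over $c$ and $c'$. The probability in question is at most
$$|\mathcal B_{k+1}|\,(1+|\mathcal B_k|)\,\Lambda^{Cd}a^{d-2}\le\Lambda^{Cd}a^{d-12}\le n_k^{-0.19(d-12)} .$$
The last step holds for large $C_0$ because $d-12\ge5d/17$. Finally, $0.19(d-12)$ equals $0.95>15/16$ when $d=17$ and exceeds $1$ when $d\ge18$. ∎

**Completing the proof.** Lemmas 3 and 4 give
$$\mathbb P[\mathcal G_{k-1}\cap\mathcal G_k]\ge1-Cn_k^{-\kappa}\qquad\text{for }n_k\ge\Lambda^{C'}.$$
Work on this event, and write $b=b_k$, $c=\tilde c_k$ and $e=\hat\theta_{k+1}-\theta$.

By (6), Step 4 projects onto a convex set that contains $\theta$. Therefore
$$\|e\|\le2a_k,\qquad\|e\|_{c,b}\le\|\vartheta(b)-\theta\|_{c,b}\le4\Lambda\|\hat g\|,$$
where $\hat g$ refers to the bandwidth $b$. In the same way $\|\hat\theta_k-\theta\|\le2a_{k-1}\le4b$. We use the elementary inequality
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}.$$
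It gives $\|u_k-\bar\theta\|\le8\Lambda b$, and hence $\|c-\bar\theta\|\le9\Lambda b$.

The error along $c$ now has little effect on the direction of the estimate. Indeed,
$$\hat\theta_{k+1}=(\|\theta\|+c^\top e)\,\bar\theta+\big[P_ce+(c^\top e)(c-\bar\theta)\big].$$
The coefficient of $\bar\theta$ is at least $1/(2\Lambda)$, and the bracket has norm at most $10\Lambda\|e\|_{c,b}$. Thus $\delta:=\|u_{k+1}-\bar\theta\|\le\Lambda^C\|\hat g\|$.

Off the event we use $\delta\le2$. By Lemma 3, (4) and (5),
$$\begin{aligned}\mathbb E\delta^2&\le Cn_k^{-\kappa}+\frac{\Lambda^C}{n_kb}+\Lambda^C\sum_{c\in\mathcal N_b}\|g_k(c,b)\|^2\ \mathbb P\big[\|c-\bar\theta\|\le9\Lambda b\big]\\&\le Cn_k^{-\kappa}+\frac{\Lambda^C}{n_kb}+\Lambda^{Cd}b^{d-2}\ \le\ \Lambda^{C'}n_k^{-\kappa}.\end{aligned}$$
The last step uses $\Lambda^{Cd}b^{d-1}\le1/n_k$, which holds for large $C_0$.

In epoch $k+1$, a wrong decision requires $|\bar\theta^\top X_t|\le\delta$. It has conditional probability at most $4\Lambda\delta$ and costs at most $\delta$. So this epoch contributes at most $\Lambda^{C'}n_k^{1/(d-1)}$ to the expected regret. The initial epochs with $n_k<\Lambda^{C'}$ contribute at most their total length. Since $\sum_{k\le\log_2T}2^{k/(d-1)}\le Cd\,T^{1/(d-1)}$, Theorem 1 follows. ∎

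## 4. More than Two Arms

Now let the arms be $0,1,\dots,m$, with $K=m+1$. Arm $j$ has mean reward $f_t(x)+\theta_j^\top x$, where $\theta_0=0$. Write $\Theta=(\theta_1,\dots,\theta_m)\in\mathbb R^{d\times m}$. Regret is measured against the best arm for each context.

### 4.1. Algorithm

We apply the boundary estimator to each pair of arms, on a region where no third arm is played. The epochs are as before. In the bandwidths, $C_0$ is replaced by $C_0K^2$. Put $\tau=\Lambda^{-5}$.

> **Algorithm 2: Boundary-Greedy Bandit for $K$ Arms**
>
> Start from any $\hat\Theta$ with orthonormal columns, and keep $\hat\theta_0=0$. In each epoch, with bandwidths $a$ and $b$:
> 1. Play $A_t\in\arg\max_j\hat\theta_j^\top X_t$.
> 2. Round each $\hat\theta_j$ to the nearest $v_j\in(\tau/d)\mathbb Z^d$. For $i<j$, define the *window*
> $$W_{ij}=\{x:\ (v_l-v_i)^\top x<-2\tau\ \text{ for all }l\notin\{i,j\}\}.$$
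> 3. Compute $\vartheta_{ij}(h)$ by Definition 1, with $u$ the direction of $\hat\theta_j-\hat\theta_i$, with $Z\mathbb I_{W_{ij}}$ in place of $Z$, and with $\mathbb I\{A_t=j\}$ in place of $A_t$. Let $\tilde c_{ij}=c_b(u)$.
> 4. Form the pilot $\check\theta_j$ by truncating $\vartheta_{0j}(a)$ as in Algorithm 1.
> 5. Let $\Theta^+$ minimize $\sum_{i<j}\|\theta_j^+-\theta_i^+-\vartheta_{ij}(b)\|^2_{\tilde c_{ij},b}$ subject to $\theta_0^+=0$ and $\|\theta_j^+-\check\theta_j\|\le a$ for $j\ge1$.
> 6. Obtain the next $\hat\Theta$ by truncating the singular values of $\Theta^+$ to $[1/(2\Lambda),2]$.

### 4.2. Regret Analysis

**Theorem 3.** Let $\Lambda\ge d\ge20K$, and let $p$ be as in Lemma 1. Suppose that $\Theta$ has a density at most $\Lambda^{dm}$, supported on matrices whose singular values lie in $[1/\Lambda,1]$. For every sequence of baselines and every $T$, Algorithm 2 has expected regret at most
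$$\Lambda^{CK^2}\,T^{1/(d-1)} .$$

The proof is in Appendix D. The exponent of $T$ does not depend on the number of arms.

## 5. Conclusions and Discussions

Exploration-free learning does not require a model of the baseline reward. With many covariates, the boundary of a greedy rule supplies enough information to reach the optimal regret exponent, and that exponent tends to zero as the dimension grows.

The result has limits. The upper bound is not proved for $d\le16$. The polynomial in $\Lambda$ has high degree, and we make no claim about performance in small samples. The treatment effect has no intercept, as in the covariate diversity theorem of Bastani et al. (2021), although the baseline may have one. Finally, a set of small volume can contain instances of practical interest, such as a baseline with a jump exactly along the optimal boundary. A decision-maker who suspects such alignment still has reason to randomize.

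## Appendix A. Properties of Boundary Diversity

*Proof of Lemma 1.* Marginals of log-concave densities are log-concave. By Theorem 5.14 of Lovász and Vempala (2007), an isotropic log-concave density on $\mathbb R^j$ is at most $2^{8j}j^{j/2}$ everywhere and at least $2^{-8j}$ on $B(0,1/9)$. After rescaling, each $j$-dimensional marginal of $p$ is at most $(2^8\sqrt{j\Lambda})^j$ everywhere and at least $2^{-8j}$ on $B(0,r_0)$. The case $j=d$ gives $p\le\Lambda^{Cd}$.

*Lower bound.* Fix a unit vector $v$. Let $E$ be the span of $u$, $v$ and the normals of $W$, and let $j\le\ell+2$ be its dimension. With $p_E$ the marginal on $E$,
$$v^\top H_u(0)v=\int_{E\cap u^\perp}(v^\top y+v^\top u)^2\,\mathbb I_W(y)\,p_E(y)\,dy .$$
Restrict the integral to the ball of radius $\tau$ around the projection $y_0$ of $x_0$ onto $E$. This ball has volume at least $(\tau/\sqrt j)^{j-1}$, and $\mathbb I_Wp_E\ge2^{-8j}$ on it. The squared factor has average
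$$(v^\top y_0+v^\top u)^2+\frac{\tau^2\|P_uv\|^2}{j+1}\ge\frac{\tau^2}{Cj}.$$
Multiplying these three bounds proves the claim.

*Lipschitz bound.* The function $q=p\mathbb I_W$ is log-concave, and $q(x_0\pm\tau u)\ge e^{-\beta}\sup q$ with $\beta=Cd\log\Lambda$. Let $\nu_r$ be the measure $q(y+ru)\,dy$ on $u^\perp$. Its mass $|\nu_r|$ is at most $C\sqrt\Lambda$, which settles the case $|r|\ge\tau$. By symmetry, assume $0<r<\tau$.

Put $s=r/\tau$ and $\alpha=(1-s)^de^{-s\beta}\ge1-s(d+\beta)$. Log-concavity along segments ending at $x_0+\tau u$ gives $\nu_r\ge\alpha\nu'$, where $\nu'$ is the image of $\nu_0$ under $y\mapsto(1-s)y+sx_0$. Segments ending at $x_0-\tau u$ similarly give $|\nu_0|\ge\alpha|\nu_r|$.

So $\nu_r-\alpha\nu'$ is a positive measure of mass at most $(1-\alpha^2)|\nu_r|$. The map defining $\nu'$ moves points by at most $2s$. Hence $\|H_u(r)-H_u(0)\|\le C\sqrt\Lambda\,(d+\beta)\,s$. ∎

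## Appendix B. Proof of Lemma 2

Let $\hat F(\xi)=\int F(x)e^{-i\xi^\top x}dx$. Put $\zeta=1/(16d^3)$ and $w(t)=\big(1+1/(\zeta h|t|)\big)^d$.

The integral of $F$ over the hyperplane $c^\top x=r$, as a function of $r$, has Fourier transform $t\mapsto\hat F(tc)$. By Parseval's identity,
$$\frac1h\int F(x)\psi_j(c^\top x/h)\,dx=\frac1{2\pi}\int\hat F(tc)\,\overline{\hat\psi_j(ht)}\,dt .$$
By Cauchy–Schwarz, the sum in the lemma is at most $I_1I_2$, where
$$I_1=\int|\hat\psi_j(ht)|^2w(t)\,dt,\qquad I_2=\int\frac1{w(t)}\sum_{c\in\mathcal N_h}|\hat F(tc)|^2\,dt .$$

The vanishing moments in (2) and Taylor's theorem give $|\hat\psi_j(s)|\le Cd^4|s|^d$ for $|s|\le1$. Also $\int|\hat\psi_j|^2\le Cd^8$. Therefore
$$I_1\le\frac{(2/\zeta)^d}h\int|\hat\psi_j(s)|^2\max(1,|s|^{-d})\,ds\le\frac{d^{Cd}}h .$$

For $I_2$, we use a standard sampling argument of Plancherel–Pólya type. Let $\chi(x)$ be the average of $e^{i\xi^\top x}$ over $\xi\in B(0,\frac12)$. It is real and at least $\cos\frac12$ on $B(0,1)$. Put $F_1=F/\chi$ on that ball and $F_1=0$ elsewhere. Then $\hat F(\xi)$ is the average of $\hat F_1$ over $B(\xi,\frac12)$, a ball of volume at least $d^{-d/2}$. Hence
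$$|\hat F(\xi)|^2\le d^{d/2}\int_{B(\xi,1/2)}|\hat F_1|^2 .$$

The points $tc$, for $c\in\mathcal N_h$, are $\zeta h|t|$-separated. Comparing volumes shows that any point lies in at most $w(t)$ of the balls $B(tc,\frac12)$. These balls all lie in the shell $\big|\|\xi\|-|t|\big|\le\frac12$. Each $\xi$ belongs to that shell for a set of $t$ of measure at most $2$. Thus
$$I_2\le2d^{d/2}\int|\hat F_1|^2\le d^{Cd}\|F\|_{L^2}^2 .\qquad∎$$

## Appendix C. Proof of Theorem 2

In this appendix, $c$ and $C$ may depend on $d$. Let $b=2^{-J}$ be the largest power of two not exceeding $T^{-1/(d-1)}$. Define $h$ by $h^2=\epsilon\,b^{d-2}$, where $\epsilon>0$ is a small constant depending on $d$. Then $h\le b/8$ and $h^2Tb\le\epsilon$.

**A random baseline.** Divide each facet of $[-1,1]^d$ into $2^{j(d-1)}$ equal subcubes. The cones over these subcubes form a partition $\mathcal Q_j$ of $\mathbb R^d$, up to null sets. Define
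$$f(x)=x_2\sum_{j=0}^J\alpha_j\sum_{Q\in\mathcal Q_j}\xi_Q\,\mathbb I_Q(x),\qquad\alpha_j=\tfrac14\,2^{-(J-j)/2},$$
where the $\xi_Q$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Then $|f|\le1$. The law $\Pi$ of $f$ does not depend on $\theta$. Write $\bar R(\theta)=\mathbb E_\Pi R_T(f,\theta)$.

Fix $\theta\in B(\frac34e_1,\frac18)$ and let $\theta'=\theta+he_2$. We claim that
$$\bar R(\theta)+\bar R(\theta')\ge c\,Th^2.\tag{7}$$
We may assume $\bar R(\theta)\le Th^2$.

**Hiding the change in the baseline.** Call a cone *crossing* if its closure meets $\theta^\perp$ away from the origin. Crossing cones of level $j$ lie in $\{|\theta^\top x|\le C2^{-j}\|x\|\}$. Each has probability at least $c2^{-j(d-1)}$, so there are at most $C2^{j(d-2)}$ of them.

Let $S$ be the union of the maximal non-crossing cones, of level at most $J$, on which $\theta^\top x>0$. Such a cone either has level zero or has a crossing parent. So at most $C2^{j(d-2)}$ of them have level $j$.

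Put $G(x)=hx_2\mathbb I_S(x)$. Subtracting $G$ from $f$ shifts the coefficient of each of these cones by $h/\alpha_j$. A shift by $s$ moves the square root of the coefficient density by at most $\pi|s|/2$ in $L^2$. Squared Hellinger distance is subadditive over products, so
$$\mathrm{TV}\big(\Pi,\mathrm{Law}(f-G)\big)^2\le C\sum_{j=0}^J2^{j(d-2)}\,2^{J-j}h^2\le Ch^2b^{-(d-2)}=C\epsilon .$$
The geometric sum is dominated by its last term because $d\ge4$.

**Comparing the data.** The mean rewards under $(f,\theta)$ and $(f-G,\theta')$ differ by $hx_2(A-\mathbb I_S(x))$. This vanishes unless $|\theta^\top x|\le Cb$ or the action loses at least $b$ under $\theta$. Averaged over $\Pi$, the Kullback–Leibler divergence between the two laws of the history is therefore at most
$$\tfrac12h^2\big(CTb+\bar R(\theta)/b\big)\le Ch^2Tb\le C\epsilon .$$

Let $\mathbb P_\theta$ denote the law of the history when $f\sim\Pi$. For small $\epsilon$, Pinsker's inequality, convexity and the triangle inequality give $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac12$.

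**From testing to regret.** Let
$$V=\{x:\ x_2\ge\tfrac14,\ \ -h/6\le\theta^\top x\le-h/12\}.$$
Fix $x_2\in[\frac14,\frac13]$ and $\|(x_3,\dots,x_d)\|\le\frac14$. The corresponding values of $x_1$ form an interval of length at least $h/12$, and the resulting points lie in the unit ball. So $\mathbb P[X\in V]\ge ch$.

On $V$, arm $0$ is better by at least $h/12$ under $\theta$, and arm $1$ is better by at least $h/12$ under $\theta'$. Since $X_t$ is independent of the past,
$$\mathbb P_\theta[X_t\in V,A_t=1]+\mathbb P_{\theta'}[X_t\in V,A_t=0]\ge\tfrac12\,\mathbb P[X\in V].$$
Summing over $t$ proves (7).

Both $\theta$ and $\theta'$ lie in $B(\frac34e_1,\frac14)$. Integrating (7) over $\theta$ gives $\mathbb E_\Pi\mathbb E_\theta R_T(f,\theta)\ge cTh^2\ge c\,T^{1/(d-1)}$. Some $f$ attains at least this average. ∎

## Appendix D. Proof of Theorem 3

Let $L=\Lambda^{C_1K}$ for a large absolute constant $C_1$, chosen before $C_0$.

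**Step 1: Each window is a two-armed problem.** On $W_{ij}$, every arm $l\notin\{i,j\}$ has a lower estimated reward than arm $i$. The data in this window therefore follow (1), with effect $\theta_j-\theta_i$ and baseline $f_t(x)+\theta_i^\top x$.

We check boundary diversity for $p\mathbb I_{W_{ij}}$ at the directions used. Put $\mu=r_0/(4\Lambda\sqrt m)$, so that $\mu\ge1000\tau$. The singular values of $\hat\Theta$ are at least $1/(2\Lambda)$. Hence there is $x_1\in B(0,r_0/2)$ at which arms $i$ and $j$ have equal estimated rewards and all other arms are lower by $\mu$. It follows that $B(x_1,2\tau)\subset W_{ij}\cap B(0,r_0)$.

Either rounded direction $c$ of this pair satisfies $|c^\top x_1|\le\tau$. Lemma 1 with $x_0=P_cx_1$ gives the inequalities of Assumption 2 at $c$, with $L$ in place of $\Lambda$. The proof of Lemma 3 used Assumption 2 only at $c$. So Lemma 3 holds with $L$, where $\mathcal E_k$ now covers all pairs.

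At most $L^d$ different windows can occur. For each window $W$, apply Lemma 2 to $\bar f_kp\mathbb I_W$ and to each $x_lp\mathbb I_W$, and to their products with coordinates. Summing gives
$$\sum_{(c,W)}\ \sup_{\|\theta_i\|\le1}\|g_k(c,h,W,\theta_i)\|^2\le L^{Cd}/h.\tag{8}$$

The pilots use only the pairs $(0,j)$, whose baseline is $f_t$. Let $\mathcal B_k$ be the set of attainable pairs $(c,W)$ for which $\|g_k(c,a,W,0)\|>a^2/(8L)$. This set is deterministic and has size at most $L^{Cd}a^{-5}$.

**Step 2: Misleading pilots are rare.** Suppose that $\mathcal E_k$ holds and that some pilot in the next epoch uses $(c',W')\in\mathcal B_{k+1}$. Let $u$ be the direction of the corresponding column of the new $\hat\Theta$.

Either $\Theta^+$ has a kernel or it has the same column space as the new $\hat\Theta$. In both cases $\Theta^+w\in\mathbb Ru$ for some unit $w\in\mathbb R^m$. As in Lemma 4, $\|\Theta^+\|\le L^C$. After moving $w$ to a fixed $a$-net of the sphere, of size at most $(3/a)^m$, we have
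$$\mathrm{dist}(\Theta^+w,\mathbb Rc')\le L^Ca .$$

Again as in Lemma 4, each column $\theta_j^+$ falls into one of two cases. If its pilot did not use an element of $\mathcal B_k$, it is within $2a$ of $\theta_j$. If its pilot used $(c,W)\in\mathcal B_k$, it is within $L^Ca$ of $\theta_j+z_{c,W}+\mathbb Rc$, where $z_{c,W}$ is deterministic.

So $\Theta w$ lies within $L^Ca$ of an affine subspace of dimension at most $K$. This subspace is determined by $w$, by $c'$, and by the elements of $\mathcal B_k$ that the pilots used. For fixed $w$, the vector $\Theta w$ lies in the unit ball and has density at most $L^d$. By (4) and a union bound, the event has probability at most
$$(3/a)^m\,|\mathcal B_{k+1}|\,(1+|\mathcal B_k|)^m\,L^{Cd}a^{d-K}\le L^{CdK}a^{d-7K}\le1/n_k .$$
The last step holds for large $C_0$ because $d-7K\ge13d/20\ge26$.

**Step 3: Regret.** Let $n_k\ge\Lambda^{C'K^2}$. With probability at least $1-C/n_k$, the events $\mathcal E_{k-1}$ and $\mathcal E_k$ hold and all pilots in those two epochs satisfy (6).

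On this event $\Theta$ is feasible in Step 5 of Algorithm 2 in both epochs. Hence $\|\Theta^+-\Theta\|\le2a\sqrt m$, and Step 6 changes nothing. Step 5 projects $(\vartheta_{ij}(b))_{i<j}$ onto a convex set containing the true differences. The errors $e_{ij}=(\theta_j^+-\theta_i^+)-(\theta_j-\theta_i)$ therefore satisfy
$$\|e_{ij}\|\le4a,\qquad\sum_{i<j}\|e_{ij}\|^2_{\tilde c_{ij},b}\le16L^2\sum_{i<j}\|\hat g_{ij}\|^2 .$$

Each difference $\theta_j-\theta_i$ has norm in $[1/\Lambda,2]$ and density at most $L^d$. By the accuracy of the previous epoch, its direction is within $L^Cb$ of $\tilde c_{ij}$.

Let $\delta_{ij}$ be the distance between this direction and its new estimate. The decomposition at the end of §3.3 gives $\delta_{ij}\le L^C\|e_{ij}\|_{\tilde c_{ij},b}$. By Lemma 3, (4) and (8),
$$\mathbb E\sum_{i<j}\delta_{ij}^2\le\frac{L^C}{n_kb}+L^{Cd}b^{d-2}\le\Lambda^{C'K^2}n_k^{-\kappa}.$$

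A wrong decision misranks the chosen arm and the best arm. The conditional regret per round is therefore at most $L^C\sum_{i<j}\delta_{ij}^2$. Summing over epochs proves the theorem. ∎
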